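\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\bi}[1]{\textbf{\textit{#1}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title[Large Clusters Joined by Sparse Links]{Lower Bounds for Inference With Large Clusters Joined by Sparse Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

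\begin{document}

\begin{abstract}
Two large independent clusters with asymptotically normal averages suffice to discriminate a mean at the $\sqrt n$ rate. We ask how much of the independence can be given up. Units in different clusters may be dependent along known links, the resulting graph is an exact dependency graph, and all linear statistics are asymptotically normal. For a bounded number of clusters and levels below $1/2$, we give a necessary and sufficient condition on the links for $\sqrt n$-discrimination, with the noise measured by the largest eigenvalue of the covariance matrix. For two clusters we find the optimal rate for every set of links. If the two clusters have equal size and $d$ links per unit, $3\le d\le n/4$, the worst-case rate is $d^{1/4}/\sqrt n$. Thus suitably placed links destroy $\sqrt n$-discrimination however slowly their number grows. They can also rule out consistent estimation of the long run variance when every cluster is negligible. The failure of $\sqrt n$-discrimination persists if standardized within-cluster statistics have bounded moments of order $p<3$. It disappears for $p>3$, given two large clusters, $o(n^{1/6})$ links per unit, and bounds on the individual fifth moments and on the covariance matrix.

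\medskip
\noindent\textsc{Key words.} Large Clusters; Dependency Graph; Spillovers; Consistent Discrimination; Long Run Variance; Nuclear Norm; Expander Graphs
\end{abstract}

\maketitle

\section{Introduction}

Inference with a few large clusters rests on two assumptions: the cluster averages are approximately normal, and they are approximately independent. Under these assumptions the researcher can leave the dependence inside each cluster unspecified, as in \citet{IM10}, \citet{BCH11} and \citet{CRS17}. The second assumption is often the more doubtful one, because some firms trade across a state border and some villagers have relatives in the next village. When such links are few and observed, it is natural to hope that one can correct for them without adding assumptions.

\citet{KS23} studied what is possible when there are no links. They showed that two large clusters, each obeying a central limit theorem, allow consistent $\sqrt n$-discrimination of the mean. With a single cluster the mean is confounded with a weak common shock.\footnote{The arXiv version of their paper restricts the strength of this shock to $\delta\le1$. Impossibility requires $\delta$ to be unbounded, since for $\delta\le 1$ the $t$-test with its critical value multiplied by $\sqrt2$ is valid and consistent. We let $\delta$ grow, and our proofs do not use their theorems.} They also showed that one large cluster, or one large clique in a dependency graph, rules out consistent estimation of the long run variance. They closed by asking what happens under more general forms of partial knowledge of the dependence.

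This paper determines how far their positive result extends when the clusters are joined by known links. We keep independence exact between any two sets of units that share neither a cluster nor a link. We require a central limit theorem for all linear statistics, and not only for the cluster averages. Our main construction shows that this model can still contain a distribution that is arbitrarily close, in total variation, to a \emph{single} Gaussian cluster with a common shock. The number of links per unit that this requires does not depend on the sample size.

We draw four conclusions. The first three concern tests at levels below $1/2$, with the noise measured by the largest eigenvalue of the covariance matrix. First, for a bounded number of clusters, the mean is consistently $\sqrt n$-discriminated if and only if $n\rho_n^2$ is eventually bounded, where $\rho_n^2$ is the value of a nuclear norm program defined by the links. Second, for two clusters $\rho_n$ is the optimal rate. For two equal clusters with $d$ links per unit, $3\le d\le n/4$, its worst-case order is $d^{1/4}/\sqrt n$. Third, the obstruction has a moment threshold. It persists when standardized within-cluster statistics have bounded moments of order $p<3$. It disappears when $p>3$, provided that there are two large clusters and $o(n^{1/6})$ links per unit, and that the regularity conditions in Section \ref{sec:moment} hold. Fourth, for any $d_n\to\infty$ there is a design with negligible clusters and at most $d_n$ links per unit in which the long run variance is not consistently estimable. Its dependency graph has no large clique.

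Impossibility arguments based on rare events go back to \citet{BS56}. Their device of moving the mean by a rare large value is excluded here by the central limit theorem. \citet{M07,M11} studied inference when only a weak convergence assumption is imposed, and the first of these papers shows that such an assumption does not permit consistent estimation of a long run variance. Those models have no exact independence restrictions, and meeting such restrictions is the main difficulty below. \citet{L23} showed that, in sparse networks, low conductance characterizes the asymptotic independence needed by cluster-robust methods. Our lower bounds apply to all tests. Our clusters are cliques, so our graphs lie outside his setting and outside the range in which the network HAC estimator of \citet{KMS21} is known to be consistent. The impossibility result of \citet{Me21} for two-way clustering involves a non-normal limit of the sample mean. Those of \citet{Y26} and \citet{PK26} come from unknown heterogeneous means. In our model the mean is common and the limits are normal. We are not aware of an earlier result showing that known sparse links defeat every test in such a model.

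Section 2 introduces the model and the main construction. Section 3 treats discrimination of the mean, and Section 4 treats the long run variance. Section 5 gives an implication for difference-in-differences, and Section 6 concludes. All proofs are in the appendix.

\section{Cluster Dependence With Links}

\subsection{The Model}

Let $X=[X_1,\dots,X_n]^\top$ have mean $\mu\one$ and a finite covariance matrix $\Sigma\neq0$, where $\one$ denotes a vector of ones. The long run variance is $\sigma_{LR}^2=\one^\top\Sigma\one/n$. We write $\one_A$ for the indicator vector of a set $A$ and $|\cdot|$ for the Euclidean norm. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_*$ is the nuclear norm, that is, the sum of the singular values. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm.

The units are partitioned into known clusters $N_1,\dots,N_{M_n}$ of sizes $n_1,\dots,n_{M_n}$. The researcher also knows a set of \bi{links}, each of which joins two units in different clusters. Let $G_n$ be the graph in which two units are adjacent if they are in the same cluster or are linked. The model $\cP_n$ consists of the distributions of $X$ for which $G_n$ is a \bi{dependency graph}: $(X_i)_{i\in A}$ and $(X_i)_{i\in A'}$ are independent whenever $A$ and $A'$ are disjoint and no edge joins them.

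For $a\in\R^n$, let $a_{(m)}$ be its subvector on $N_m$, and put $s_X^2(a)=\sum_m\Var(a_{(m)}^\top X_{(m)})$. If $X$ has distribution $P$, define
\[
\Delta(P)=\sup_{a:\,s_X(a)\le1} d_W\big(a^\top(X-\mu\one),\ \cN(0,a^\top\Sigma a)\big),
\]
where $d_W$ is the Wasserstein distance of order one.

\begin{definition}
A sequence $P_n\in\cP_n$ is \bi{asymptotically normal} if $\Delta(P_n)\to0$.
\end{definition}

Thus standardized within-cluster linear statistics are jointly asymptotically normal, uniformly in their weights, and the limit may be singular. This is a strong assumption, which makes the lower bounds stronger. Our tests need it only for the linear statistics from which they are built.

\subsection{An Index of the Links}

For two clusters $l\ne m$, let $\mathcal B_{lm}$ be the set of matrices $B=(B_{ij})_{i\in N_l,j\in N_m}$ whose entries sum to one and vanish at linked pairs. Define
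\begin{equation}\label{rho}
\rho_{lm}^2=\min_{B\in\mathcal B_{lm}}\big\{\|B\|_*+|B\one|^2+|B^\top\one|^2\big\},\qquad \rho_n=\min_{l<m}\rho_{lm},
\end{equation}
where a minimum over the empty set is $\infty$. The program is convex. We always have $\rho_{lm}^2\ge 1/n_l+1/n_m$. Without links, a constant matrix attains this bound up to a factor $3/2$.

\begin{lemma}\label{lem:rho}
Suppose that $n_l=n_m=\bar n$.

(i) If the two clusters are joined by at most $d\bar n$ links, where $1\le d\le\bar n/2$, then $\rho_{lm}^2\le8\sqrt d/\bar n$.

(ii) For every integer $d\ge3$, they can be joined with at most $d$ links per unit so that $\rho_{lm}^2\ge\sqrt d/(2\bar n)$.
\end{lemma}

\subsection{A Hidden Common Shock}

The distribution $\cN(0,I_n+\delta\one\one^\top/n)$ is, up to parametrization, the single-cluster common shock distribution of \citet{KS23}. Every pair of units is correlated under it, so its only dependency graph is the complete graph. Nevertheless, it can be imitated inside $\cP_n$.

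\begin{theorem}\label{thm:hidden}
For all $M\ge1$, $\delta>0$, $\epsilon\in(0,1)$ and $p\in[2,3)$, there is a constant $K=K(M,\delta,\epsilon,p)$ with the following property. If $M_n\le M$, $n\ge K$ and $n\rho_n^2\ge K$, then there exist a mean zero vector $X$ with distribution in $\cP_n$ and a vector $Y\sim\cN(0,I_n+\delta\one\one^\top/n)$, on a common probability space, such that
\begin{equation}\label{coupling}
P\{X\ne Y\}\le\epsilon,\qquad \sup_{|a|=1}\|a^\top(X-Y)\|_p\le\epsilon,\qquad \max_i\E|X_i|^5\le7 .
\end{equation}
\end{theorem}

The idea is as follows. When $n\rho_n^2$ is large, duality provides a matrix $W$ that equals one at all unlinked pairs and has operator norm much smaller than $n$. Give two clusters shocks proportional to $U$ and $V$, and perturb their cross-covariance matrix in proportion to $-RW$, where $R$ is random. A rare large value of $R$ can cancel the covariance of every unlinked pair while hardly affecting any linear statistic. Zero covariance is not enough, however. Exact independence calls for the identity
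\begin{equation}\label{identity}
\E\big[e^{\ii sU+\ii tV+stR}\big]=\E\big[e^{\ii sU}\big]\,\E\big[e^{\ii tV}\big]\qquad\text{for all } s,t\in\R .
\end{equation}
The main step, Lemma \ref{lem:core}, solves (\ref{identity}) with a prescribed normal distribution for $(U,V)$ and a prescribed value of $R$, outside an event that contributes little to moments of order $p<3$.

\section{Consistent Discrimination of the Mean}

\subsection{A Necessary and Sufficient Condition}

A sequence of possibly randomized tests $\varphi_n$ has \bi{level} $\alpha$ if $\limsup_n\E[\varphi_n(X)]\le\alpha$ along every asymptotically normal sequence in $\cP_n$ with $\mu_n=0$.

\begin{definition}\label{def:disc}
The mean is \bi{consistently discriminated at rate} $\gamma_n>0$ and level $\alpha$ if some sequence of tests of level $\alpha$ satisfies $\E[\varphi_n(X)]\to1$ along every asymptotically normal sequence in $\cP_n$ with $\mu_n/(\gamma_n\|\Sigma_n\|^{1/2})\to\infty$. When $\gamma_n=n^{-1/2}$, we say that it is \bi{consistently $\sqrt n$-discriminated}.
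\end{definition}

\citet{KS23} divide by $\sigma_{LR}$ instead of $\|\Sigma\|^{1/2}$. The two choices are equivalent for alternatives with $\|\Sigma\|=O(\sigma_{LR}^2)$. Our lower bounds use only i.i.d.\ normal alternatives, so they hold under either one.

\begin{theorem}\label{thm:rootn}
Suppose that $\sup_nM_n<\infty$ and $\alpha\in(0,1/2)$. The mean is consistently $\sqrt n$-discriminated at level $\alpha$ if and only if
\begin{equation}\label{cond}
\limsup_{n\to\infty}n\rho_n^2<\infty .
\end{equation}
If $n\rho_n^2\to\infty$, then for every sequence of tests of level $\alpha$ there are $\mu_n$ with $\sqrt n\mu_n\to\infty$ such that $\limsup_n\E[\varphi_n(X)]\le2\alpha$ under $\cN(\mu_n\one,I_n)$.
\end{theorem}

Without links, (\ref{cond}) says that there are two large clusters. With links, no fixed number of large clusters is enough. By Lemma \ref{lem:rho}(ii), equal clusters can be joined so that (\ref{cond}) fails, with the number of links per unit growing as slowly as we wish. The bound $2\alpha$ is the limiting power of the test that rejects with probability $2\alpha$ whenever the average of the largest cluster is positive.

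\subsection{The Optimal Rate With Two Clusters}

We now describe a test that attains the rate $\rho_n$. Let $(l,m)$ and $B$ attain the minima in (\ref{rho}). Put $a=B\one$ and $b=B^\top\one$, and take a singular value decomposition $B-ab^\top=\sum_k\lambda_ku_kv_k^\top$ with $\lambda_k>0$. Define $\hat\mu_1=a^\top X_{(l)}$, $\hat\mu_2=b^\top X_{(m)}$, and
\begin{equation}\label{Vhat}
\hat V=(\hat\mu_1-\hat\mu_2)^2+\sum_k\lambda_k\big\{(u_k^\top X_{(l)})^2+(v_k^\top X_{(m)})^2\big\}.
\end{equation}
The first term is the one used by the two-cluster $t$-test. The second bounds the covariance created by the links, using within-cluster contrasts only. With $z_{1-\alpha/2}$ the standard normal quantile, the test is
\begin{equation}\label{test}
\varphi_n=1\big\{\hat\mu_1>8\alpha^{-1}z_{1-\alpha/2}\,\hat V^{1/2}\big\}.
\end{equation}
We have not optimized the critical value.\footnote{The use of convex optimization to choose an estimable variance bound appears in \citet{HMS21}; see also \citet{Y26}. The dual of (\ref{rho}) is a bipartite relative of the theta function of \citet{Lo79}. What is new in Theorem \ref{thm:rate} is mainly that no test has a better rate.}

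\begin{theorem}\label{thm:rate}
(i) Suppose that $\rho_n<\infty$ and $\alpha\in(0,1)$. The test (\ref{test}) has level $\alpha$ and consistently discriminates the mean at rate $\rho_n$.

(ii) Suppose that $M_n=2$, $\alpha\in(0,1/2)$ and $\gamma_n/\rho_n\to0$. Then the mean is not consistently discriminated at rate $\gamma_n$ and level $\alpha$.
\end{theorem}

The theorem places no restriction on the cluster sizes or the links. Together with Lemma \ref{lem:rho}, it gives the exact worst-case cost of a given number of links.

\begin{corollary}
Suppose that there are two clusters of size $n/2$, that $\alpha\in(0,1/2)$, and that $d_n$ are integers with $3\le d_n\le n/4$. If there are at most $d_nn/2$ links, the mean is consistently discriminated at rate $d_n^{1/4}/\sqrt n$. For some designs with at most $d_n$ links per unit, it is not consistently discriminated at any rate $o(d_n^{1/4}/\sqrt n)$.
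\end{corollary}

\subsection{The Role of the Third Moment}\label{sec:moment}

The restriction $p<3$ in Theorem \ref{thm:hidden} reflects a change in what is possible. For $p\ge2$ and a fixed $C_0\ge7$, let $\cP_n(p)$ be the set of distributions in $\cP_n$ such that
\[
C_0^{-1}\le\|\Sigma\|\le\sqrt n,\qquad \max_i\E|X_i-\mu|^5\le C_0,
\]
and
\begin{equation}\label{pmoment}
\E|a^\top(X-\mu\one)|^p\le C_0(a^\top\Sigma a)^{p/2}\quad\text{for every $a$ supported in one cluster.}
\end{equation}
Level and discrimination in $\cP_n(p)$ are defined as before, using only asymptotically normal sequences in $\cP_n(p)$.

\begin{theorem}\label{thm:moment}
Suppose that $\sup_nM_n<\infty$ and $\alpha\in(0,1/2)$.

(i) If $2\le p<3$, the mean is consistently $\sqrt n$-discriminated at level $\alpha$ in $\cP_n(p)$ if and only if (\ref{cond}) holds.

(ii) Suppose that $p>3$, that two clusters have size at least $cn$ for some $c>0$, and that each unit has at most $d_n=o(n^{1/6})$ links. Then the mean is consistently $\sqrt n$-discriminated at level $\alpha$ in $\cP_n(p)$, whether or not (\ref{cond}) holds.
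\end{theorem}

The test in (ii) studentizes with the sum of $X_iX_j$ over the links, as a network HAC estimator does. Its critical value is obtained by compactness and is not explicit. The individual observations have bounded fifth moments in both parts. The moments that decide the matter are those of the standardized cluster sums.

\section{Consistent Estimation of Variance}

Under cluster dependence, the condition for estimating $\sigma_{LR}^2$ is that the clusters be negligible, in the sense that $\sum_m(n_m/n)^2\to0$ \citep{HL19,KS23}. The next theorem shows that this condition does not survive sparse links.

\begin{theorem}\label{thm:var}
Let $d_n\to\infty$ and $p\in[2,3)$. There exist clusters and links such that $\sum_m(n_m/n)^2\to0$, each unit has at most $d_n$ links for all large $n$, the maximum degree of $G_n$ is $o(n)$, and the following holds. There is an asymptotically normal sequence $P_n$, with $P_n\in\cP_n(p)$, $\mu_n=0$ and all eigenvalues of $\Sigma_n$ in $[1/2,3]$ for large $n$, such that no estimator of $\sigma_{LR}^2$ is consistent along both $P_n$ and $\cN(0,I_n)$.
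\end{theorem}

Corollary 4.2(i) of \citet{KS23} derives impossibility from a clique of size proportional to $n$, using Gaussian distributions. Gaussian distributions with bounded $\|\Sigma\|$ cannot yield Theorem \ref{thm:var}. To see this, let $A$ be the adjacency matrix of $G_n$ with ones on the diagonal. If $\mu=0$, then $X^\top AX/n$ is unbiased for $\sigma_{LR}^2$. Under normality its variance is at most $2\|\Sigma\|^2\tr(A^2)/n^2$, which vanishes when the maximum degree is $o(n)$. Hence exact normality and asymptotic normality of all linear statistics give different answers on the same graph.

\section{Implications}

Consider a difference-in-differences study in a few large regions, with outcomes that may be dependent within each region and along observed cross-region links. Suppose that the treatments $D_i$ are fair coin flips, independent of each other and of the potential outcomes, so that trends are parallel. Given $X$ with distribution in $\cP_n$, let the outcome of unit $i$ change by $X_i/2$ if it is treated and by $-X_i/2$ if it is not. The average effect on the treated is then $\mu$, and its inverse probability weighted estimator is the sample mean of $X$. The data have dependency graph $G_n$ and are equivalent to $(D,X)$, with $D$ independent of $X$.

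Our lower bounds therefore apply to any model that contains these distributions. Knowing every spillover channel and assuming a central limit theorem within regions does not guarantee $\sqrt n$ inference, even when only a vanishing fraction of cross-region pairs is linked. The researcher can compute $\rho_n$ and accept that rate, or impose further assumptions such as those in Theorem \ref{thm:moment}(ii).

\section{Conclusion}

For a bounded number of clusters with asymptotically normal linear statistics, we have characterized the sets of links that permit $\sqrt n$-discrimination of the mean. For two clusters we have found the optimal rate. Three questions remain open: the optimal rate with three or more clusters when (\ref{cond}) fails, the boundary case $p=3$, and the largest number of links per unit for which Theorem \ref{thm:moment}(ii) remains true.

\section{Appendix: Mathematical Proofs}

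\subsection{Preliminary Results}

For a random vector $(U,V,R)$ with $R$ bounded, define its \bi{defect} by
\[
D(s,t)=\E\big[e^{\ii sU+\ii tV+stR}\big]-\E\big[e^{\ii sU}\big]\E\big[e^{\ii tV}\big],\qquad s,t\in\R.
\]
Identity (\ref{identity}) says that the defect is zero. We write $g(s,t)=e^{-(s^2+t^2)/2}$ and $\hat w(s)=\int e^{\ii su}w(u)\,du$, and $\phi$ is the standard normal density. The first lemma will be used to cancel the second order terms of a defect along the coordinate axes. The second cancels everything of higher order.

\begin{lemma}\label{lem:second}
Let $p\in[2,3)$ and $h>0$. There is a bounded random vector $(U,V,R)$, with the same distribution as $(V,U,R)$, such that $U$ is symmetric, $\E|U|^p\le2$, and for each $s$,
\[
D(s,t)=-\tfrac12s^2t^2\hat w(s)+O(t^3)\quad\text{as }t\to0.
\]
Here $w$ is even, bounded, compactly supported and nonnegative, and $w\ge h$ on $[-1,1]$.
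\end{lemma}

\noindent\textbf{Proof:} Let $2\le\ell<\Lambda$ and $A=(12h+6)\ell^2$. Let $(S,T,Q)$ take
\begin{itemize}
\item the value $(z,z,2z^2/3)$ with density $Az^{-6}$, for $z\in[\ell,\Lambda]$;
\item each of the values $(2\Lambda,0,0)$ and $(0,2\Lambda,0)$ with probability $A\Lambda^{-3}$;
\item the value $(1,1,0)$ with the remaining probability.
\end{itemize}
The first two items contribute at most $(12h+6)\ell^{p-3}+8A\Lambda^{p-3}$ to $\E S^p$, and their total mass is at most the same quantity. Choose $\ell$ and then $\Lambda$ so large that this quantity is at most $1/2$. Then $\E S^p\le2$ and $\sigma^2:=\E T^2\ge1/2$. With independent fair signs $e_1,e_2$, put $(U,V,R)=(e_1S,e_2T,e_1e_2Q)$.

The defect is smooth, even in $t$, and zero at $t=0$. Differentiating twice gives $\partial_t^2D(s,0)=\mathcal L(f)$ with $f(u)=e^{\ii su}$, where
\[
\mathcal L(f)=\E\big[(\sigma^2-V^2)f(U)+2RVf'(U)-R^2f''(U)\big].
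\]
The functional $\mathcal L$ vanishes at $f=1$ by the definition of $\sigma^2$, and at $f(u)=u$ by the symmetry of $e_1$. Insert
\[
f(u)=f(0)+f'(0)u+\int_0^\infty\big\{f''(x)(u-x)_++f''(-x)(-u-x)_+\big\}\,dx.
\]
This gives $\mathcal L(f)=\int wf''$, where $w$ is even and, for $x\ge0$,
\begin{equation}\label{w}
2w(x)=\E\big[(\sigma^2-T^2)(S-x)_++2QT\,1\{S>x\}\big]-\tfrac49Ax^{-2}1\{\ell\le x\le\Lambda\}.
\end{equation}
Hence $\partial_t^2D(s,0)=-s^2\hat w(s)$, and $w$ is bounded with compact support.

For $x>\Lambda$, only the atom $(2\Lambda,0,0)$ contributes to (\ref{w}), so $w(x)\ge0$. Let $0\le x\le\Lambda$. That atom contributes at least $A\Lambda^{-2}/2$. The atom $(0,2\Lambda,0)$ contributes zero, and the atom $(1,1,0)$ contributes at least $-(1-x)_+$. Dropping the term in $\sigma^2$, the continuous part contributes to the expectation at least
\[
A\int_{\max(x,\ell)}^\Lambda\Big(\frac z3+x\Big)z^{-4}dz\ \ge\ -\frac{A}{2\Lambda^2}+
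\begin{cases}A/(6\ell^2),&x<\ell,\\ A/(2x^2),&x\ge\ell.\end{cases}
\]
Thus $2w(x)\ge A/(6\ell^2)-1=2h$ for $x<\ell$, and $2w(x)\ge(\frac12-\frac49)Ax^{-2}>0$ for $\ell\le x\le\Lambda$. $\blacksquare$

\begin{lemma}\label{lem:third}
Let $p\in[2,3)$ and $F(s,t)=\int e^{\ii su+\ii tv+str}\,d\nu(u,v,r)$, where $\nu$ is a finite real signed measure with compact support. Suppose that $\partial_t^jF(s,0)=\partial_s^jF(0,t)=0$ for $j=0,1,2$ and all $s,t$. Then there is a random vector $(U,V,R)$ with defect $-gF$ such that $R$ is bounded, $U$ and $V$ are symmetric with finite fifth moments, and $\E|U|^p=\E|V|^p\le C_p$. The constant $C_p$ depends only on $p$.
\end{lemma}

\noindent\textbf{Proof:} We first construct a small signed measure with transform $-gF$, and then a probability measure with zero defect that dominates it. Let $\bar r$ bound $|r|$ on the support of $\nu$, and let $L\ge\max(2,4\bar r)$. The positive constants $c$ and $C$ below do not depend on $L$.

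\emph{Step 1.} Taylor's formula in each variable gives $F=(st)^3F_0$, where
\[
F_0(s,t)=\frac14\int_0^1\!\!\int_0^1(1-x)^2(1-y)^2(\partial_s^3\partial_t^3F)(xs,yt)\,dx\,dy.
\]
Each derivative of $F_0$ is bounded by a polynomial in $|s|,|t|$ times $e^{\bar r|st|}$. With $\chi(z)=z^3/\cosh z$, put
\[
\psi(s,t)=-\frac{g(s,t)F(s,t)}{\cosh(Lst)}=-L^{-3}g(s,t)F_0(s,t)\chi(Lst).
\]
We have $\partial_s^j[\chi(Lst)]=L^jt^j\chi^{(j)}(Lst)$. For any smooth $f$, we also have $\partial_t[t^jf(Lst)]=t^{j-1}\{jf(z)+zf'(z)\}$ at $z=Lst$. Any polynomial multiple of any derivative of $\chi$ is $O(e^{-|z|/2})$. It follows for $j\ge k$, and by symmetry for all $j,k$, that
\[
\big|\partial_s^j\partial_t^k[\chi(Lst)]\big|\le C_{jk}L^{\max(j,k)}(1+|s|+|t|)^{|j-k|}e^{-L|st|/2}.
\]
By the product rule,
\[
|\partial_s^j\partial_t^k\psi(s,t)|\le C_{jk}'L^{\max(j,k)-3}\exp\{-(s^2+t^2)/4-L|st|/4\}.
\]
The integral of the last exponential over $\R^2$ is at most $C(\log L)/L$.

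Since $\psi$ is a Schwartz function and $\psi(-s,-t)=\overline{\psi(s,t)}$, we can write $\psi(s,t)=\iint e^{\ii su+\ii tv}q(u,v)\,du\,dv$ with $q$ real and integrable. Fourier inversion gives $|u^jv^kq(u,v)|\le CL^{\max(j,k)-4}\log L$ for $j,k\in\{0,10\}$. Write $\langle u\rangle=\max(1,|u|)$ and $\tau=\max(1,\langle u\rangle\langle v\rangle/L)$. The four bounds imply
\begin{equation}\label{qbound}
|q(u,v)|\le CL^{-4}(\log L)\,\tau^{-10}.
\end{equation}

\emph{Step 2.} Let $\beta=(p+3)/2$. Let $S$ and $S'$ be i.i.d.\ with
\[
P\{S=2^k\}\ \propto\ 2^{-\beta k}\min(1,L2^{-k})^3,\qquad k=0,1,\dots
\]
The normalizing sum lies in $[1,4/3]$. Hence $\E S^p$ is bounded by a constant depending only on $p$, and $\E S^5<\infty$. If $SS'\ge2L$, let $R=\pm L$ with equal probabilities, and otherwise let $R=0$. Given $(S,S',R)$, let $(U,V)$ be centered normal with standard deviations $S,S'$ and covariance $R$. The conditional expectation of $e^{\ii sU+\ii tV+stR}$ is $e^{-S^2s^2/2}e^{-S'^2t^2/2}$, so this distribution has zero defect.

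Fix $(u,v)$. There are powers of two $x\ge\langle u\rangle$ and $x'\ge\langle v\rangle$ with $2L\le xx'\le4L\tau$: take the smallest ones, and double $x$ as long as $xx'<2L$. We have
\[
P\{S=x,S'=x'\}\ge c(xx')^{-\beta}\{L/(xx')\}^6.
\]
On this event the conditional correlation is at most $1/2$ in absolute value, so the conditional density at $(u,v)$ is at least $c/(xx')$. Therefore, on each of the planes $r=L$ and $r=-L$, the distribution has density at least $cL^{-\beta-1}\tau^{-10}$.

\emph{Step 3.} Since $\beta<3$, this lower bound exceeds (\ref{qbound}) for all $(u,v)$ when $L$ is large. Add $q/2$ to the density on each of the two planes. The result is nonnegative. Its total mass and the marginals of $U$ and $V$ are unchanged, because $\psi$ vanishes on both axes. Its defect is therefore $\psi(s,t)\cosh(Lst)=-gF$. $\blacksquare$

\begin{lemma}\label{lem:core}
Let $p\in[2,3)$, $\epsilon\in(0,1)$ and $r_0\in\R$. Let $(U_0,V_0)$ be centered normal with unit variances, possibly singular. There exist a random vector $(U,V,R)$ satisfying (\ref{identity}) and an event $\cG$ such that

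(a) $R$ is bounded, and $U,V$ have mean zero and finite fifth moments;

(b) given $\cG$, the vector $(U,V,R)$ is distributed as $(U_0,V_0,r_0)$;

(c) $\E[(1+|U|^p+|V|^p)1_{\cG^c}]\le\epsilon$.
\end{lemma}

\noindent\textbf{Proof:} We combine five distributions $\Pi_0,\dots,\Pi_4$ on $\R^3$, with defects $D_0,\dots,D_4$ and weights
\[
\pi_0=1,\qquad\pi_1=\pi_2=\pi_4=\eta,\qquad0<\pi_3\le\eta.
\]
Draw $J$ and $J'$ independently with probabilities proportional to the weights. If $J=J'$, draw $(U,V,R)$ from $\Pi_J$. Otherwise set $R=0$, and draw $U$ from the first marginal of $\Pi_J$ and $V$ independently from the second marginal of $\Pi_{J'}$. The defect of $(U,V,R)$ is proportional to $\sum_j\pi_j^2D_j$. We choose the $\Pi_j$ so that this sum is zero.

Let $\Pi_0$ be the distribution of $(U_0,V_0,r_0)$, and put $b=r_0-\Cov(U_0,V_0)$. Under $\Pi_1$, let $U,V$ be independent standard normal and let $R=-b/\eta^2$. With $H=b^2(1+\eta^{-2})$, for each $s$,
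\[
(D_0+\eta^2D_1)/g=e^{bst}-1+\eta^2(e^{-bst/\eta^2}-1)=\tfrac12Hs^2t^2+O(t^3).
\]

For $\Pi_2$, take the vector in Lemma \ref{lem:second} with $h=(H+1)/\eta^2$, and add independent standard normal variables to its first two coordinates. This multiplies its defect by $g$, so
\[
\eta^2D_2/g=-\tfrac12\eta^2\hat w(s)s^2t^2+O(t^3).
\]

Since $\int_{-1}^1\phi(u-x)\,dx\ge2e^{-1/2}\phi(u)\ge\phi(u)$, we have $\eta^2w*\phi-H\phi\ge\phi$. Let $\lambda=\eta^2\hat w(0)-H$ be the integral of the left side. Under $\Pi_3$, let $U,V,R$ be independent, where $U$ and $V$ have density $(\eta^2w*\phi-H\phi)/\lambda$, and $R=\pm\sqrt\lambda/\pi_3$ with equal probabilities. This density is even, has all moments, and does not depend on $\pi_3$. We choose $\pi_3\le\eta$ so that $\pi_3$ times its $p$-th absolute moment is at most $\eta$. Then
\begin{align*}
\pi_3^2D_3/g&=\pi_3^2\,\frac{\eta^2\hat w(s)-H}{\lambda}\cdot\frac{\eta^2\hat w(t)-H}{\lambda}\,\big\{\cosh(\sqrt\lambda\,st/\pi_3)-1\big\}\\
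&=\tfrac12\{\eta^2\hat w(s)-H\}s^2t^2+O(t^3).
\end{align*}

Let $F=\sum_{j=0}^3\pi_j^2D_j/g$. The three expansions give $F(s,t)=O(t^3)$ for each $s$, and $F(s,t)=F(t,s)$. Each summand is the transform of a compactly supported real signed measure, as in Lemma \ref{lem:third}. That lemma, applied to $F/\eta^2$, provides $\Pi_4$ with $\eta^2D_4=-gF$. Hence (\ref{identity}) holds.

Take $\cG=\{J=J'=0\}$. Then (a) and (b) are immediate. The $p$-th absolute moments of $U$ and $V$ under $\Pi_0,\Pi_1,\Pi_2,\Pi_4$ are bounded by a constant depending only on $p$. By the choice of $\pi_3$, the expectation in (c) is at most $C_p'\eta$, with $C_p'$ depending only on $p$. It remains to take $\eta$ small. $\blacksquare$

\medskip
The next lemma turns (\ref{identity}) into exact independence. For $I\subset N_l$ and $I'\subset N_m$ with $l\ne m$, call a matrix $W=(W_{ij})_{i\in I,j\in I'}$ \bi{admissible} if $W_{ij}=1$ whenever $i$ and $j$ are not linked. Let $\widetilde W$ be the symmetric $n\times n$ matrix with blocks $W$ and $W^\top$ and zeros elsewhere, so that $\|\widetilde W\|=\|W\|$.

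\begin{lemma}\label{lem:block}
Let $W$ be admissible, and let $(U,V,R)$ satisfy (\ref{identity}) and $|R|\le\bar r$. Let $\kappa,c>0$ satisfy $\kappa^2\bar r\|W\|\le c$. Suppose that, given $(U,V,R)$,
\[
X\sim\cN\big(\kappa U\one_I+\kappa V\one_{I'},\ cI_n-\kappa^2R\widetilde W\big).
\]
Then $G_n$ is a dependency graph for $X$.
\end{lemma}

\noindent\textbf{Proof:} The conditional covariance matrix is positive semidefinite, and for $\theta\in\R^n$,
\[
\E e^{\ii\theta^\top X}=e^{-c|\theta|^2/2}\,\E\exp\big(\ii\kappa U\theta^\top\one_I+\ii\kappa V\theta^\top\one_{I'}+\kappa^2R\,\theta_I^\top W\theta_{I'}\big).
\]
Let $\theta$ be supported in $A\cup A'$, where $A$ and $A'$ are disjoint and no edge joins them. Since $I$ and $I'$ are cliques, each meets at most one of $A$ and $A'$. If $I\cup I'$ misses one of these two sets, the last expectation depends only on the coordinates of $\theta$ in the other. Otherwise, say, $I$ meets $A$ and $I'$ meets $A'$. Then $\theta_I^\top W\theta_{I'}=(\theta^\top\one_I)(\theta^\top\one_{I'})$ by admissibility, and the expectation factors by (\ref{identity}). In both cases the characteristic function is a function of $\theta_A$ times a function of $\theta_{A'}$. $\blacksquare$

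\begin{lemma}\label{lem:dual}
For $l\ne m$, there are sets $I\subset N_l$ and $I'\subset N_m$, omitting at most $32/\rho_{lm}^2$ units of the two clusters in total, and an admissible matrix $W$ on $I\times I'$ with $\|W\|\le2/\rho_{lm}^2$.
\end{lemma}

\noindent\textbf{Proof:} If $\rho_{lm}=\infty$, all pairs are linked and we take $W=0$. Otherwise let $B$ attain the minimum in (\ref{rho}), and put $a=B\one$ and $b=B^\top\one$. The first order condition gives a number $\lambda$ and a subgradient $W^0$ of the nuclear norm, so that $\|W^0\|\le1$ and $\tr(B^\top W^0)=\|B\|_*$, such that
\[
W^0_{ij}+2a_i+2b_j=\lambda\quad\text{at every unlinked pair.}
\]
Multiplying by $B_{ij}$ and summing gives $\lambda=\|B\|_*+2|a|^2+2|b|^2\ge\rho_{lm}^2$. Omit the units with $|a_i|>\lambda/8$ or $|b_j|>\lambda/8$. There are at most $64(|a|^2+|b|^2)/\lambda^2\le32/\lambda$ of them. On the remaining units, put
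\[
W_{ij}=\frac{W^0_{ij}}{\lambda-2a_i-2b_j}=\int_0^\infty e^{-x(\lambda/2-2a_i)}\,W_{ij}^0\,e^{-x(\lambda/2-2b_j)}\,dx.
\]
This matrix is admissible. The integrand is a submatrix of $W^0$ multiplied on each side by a diagonal matrix of norm at most $e^{-x\lambda/4}$. Hence $\|W\|\le2/\lambda$. $\blacksquare$

\subsection{The Index and the Hidden Common Shock}\mbox{}

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:rho}:} (i) Let $A$ be the zero-one matrix of links, and let $B$ be $\one\one^\top-A$ divided by the sum of its entries, which is at least $\bar n^2/2$. Since $\|A\|_*\le\{\bar n\tr(A^\top A)\}^{1/2}\le\bar n\sqrt d$, we have $\|B\|_*\le2(1+\sqrt d)/\bar n$. The row sums of $B$ lie in $[0,2/\bar n]$ and add to one, so $|B\one|^2\le2/\bar n$. The same holds for the columns. Thus $\rho_{lm}^2\le(6+2\sqrt d)/\bar n$.

(ii) \citet{MSS18} prove that, for every $\bar n$ and $d\ge3$, there is a sum $A$ of $d$ permutation matrices of order $\bar n$ with $\|A-d\one\one^\top/\bar n\|\le2\sqrt{d-1}$. This is a bipartite Ramanujan multigraph. Link $i$ and $j$ when $A_{ij}>0$. Then $W=\one\one^\top-\bar nA/d$ is admissible and $\|W\|\le2\bar n/\sqrt d$. Every $B\in\mathcal B_{lm}$ satisfies $1=\tr(B^\top W)\le\|B\|_*\|W\|$. $\blacksquare$

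\medskip
\noindent\textbf{Proof of Theorem \ref{thm:hidden}:} The fifth absolute moment of $\cN(0,1)$ is less than $7$, so for $M_n=1$ we can take $X=Y$. It then suffices to treat each fixed value $M_n=M\ge2$. For each pair $l<m$, take the matrix in Lemma \ref{lem:dual} and fill the omitted rows and columns with ones. At most $32n/\rho_n^2$ entries are added. This gives an admissible matrix $W^{lm}$ on $N_l\times N_m$ with
\begin{equation}\label{Wsmall}
\|W^{lm}\|/n\le2/K+(32/K)^{1/2}.
\end{equation}

Put $c=1/\{1+\binom M2\}$, $\kappa^2=c/(2Mn)$ and $r_0=-2M\delta/c$, so that $\kappa^2r_0=-\delta/n$. Apply Lemma \ref{lem:core} with this $r_0$, with $U_0$ and $V_0$ independent, and with a tolerance $\epsilon'$ chosen below. The resulting distribution does not depend on $n$ or $K$. Take independent copies $(U^{lm},V^{lm},R^{lm},\cG^{lm})$, $l<m$. By (\ref{Wsmall}), for large $K$ Lemma \ref{lem:block} gives corresponding independent vectors $X^{lm}$. Given $\cG^{lm}$, the vector $X^{lm}$ is centered normal with covariance matrix
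\[
cI_n+\frac\delta n\widetilde W^{lm}+\kappa^2\big(\one_{N_l}\one_{N_l}^\top+\one_{N_m}\one_{N_m}^\top\big).
\]
Let $X^0$ be an independent centered normal vector with covariance matrix
\[
cI_n+\frac\delta n\Big(\one\one^\top-\sum_{l<m}\widetilde W^{lm}\Big)-(M-1)\kappa^2\sum_m\one_{N_m}\one_{N_m}^\top .
\]
The last term has norm at most $c/2$. For large $K$, so does $(\delta/n)\sum_{l<m}\widetilde W^{lm}$. Hence this matrix is positive semidefinite. It vanishes at all nonadjacent pairs of distinct units, so $G_n$ is a dependency graph for $X^0$.

Set $X=X^0+\sum_{l<m}X^{lm}$. It has mean zero. A sum of independent vectors with a common dependency graph has that dependency graph, so its distribution is in $\cP_n$. Given $\cG=\bigcap_{l<m}\cG^{lm}$, its distribution is $\cN(0,I_n+\delta\one\one^\top/n)$. Let $Y=X$ on $\cG$, and let $Y$ be an independent draw from this normal distribution on $\cG^c$.

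Let $|a|=1$. Given all the triples and events, $a^\top X$ is normal with variance at most $2+\delta$. Its conditional mean is at most $\sum_{l<m}(|U^{lm}|+|V^{lm}|)$ in absolute value, because $\kappa\sqrt n\le1$. By Lemma \ref{lem:core}(c) and the independence of the copies,
\[
P(\cG^c)+\E|a^\top(X-Y)|^p\le C\epsilon',
\]
where $C$ depends only on $M$ and $\delta$. A small $\epsilon'$ gives the first two bounds in (\ref{coupling}).

Finally, each $\widetilde W^{lm}$ has zero diagonal, so the conditional variance of $X_i$ is at most $1+\delta/n$. Its conditional mean has $L^5$ norm $O(n^{-1/2})$ by Lemma \ref{lem:core}(a). Increasing $K$ gives the third bound. $\blacksquare$

\subsection{Consistent Discrimination of the Mean}

\begin{lemma}\label{lem:mix}
(i) Let $X$ have mean zero and distribution $P$, and let $Y$ be centered normal. If $\|a^\top(X-Y)\|_2\le\epsilon s_Y(a)$ for all $a$ and some $\epsilon<1$, then $\Delta(P)\le2\epsilon/(1-\epsilon)$.

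(ii) Suppose that the model contains an asymptotically normal sequence with mean zero whose total variation distance from $\cN(0,I_n+\kappa_n^2\one\one^\top)$ tends to zero, and that $\kappa_n/\gamma_n\to\infty$. Then for every sequence of tests of level $\alpha$ there are $\mu_n$ with $\mu_n/\gamma_n\to\infty$ such that $\limsup_n\E[\varphi_n(X)]\le2\alpha$ under $\cN(\mu_n\one,I_n)$.
\end{lemma}

\noindent\textbf{Proof:} (i) Applying the hypothesis within each cluster gives $s_X(a)\ge(1-\epsilon)s_Y(a)$. The standard deviations of $a^\top X$ and $a^\top Y$ differ by at most $\epsilon s_Y(a)$. Hence the distance from $a^\top X$ to the centered normal distribution with the same variance is at most $2\epsilon s_Y(a)$.

(ii) Let $\beta_n(\mu)$ be the power under $\cN(\mu\one,I_n)$, and let $Z\sim\cN(0,1)$. Mixing over $\mu=\kappa_nZ$ gives $\cN(0,I_n+\kappa_n^2\one\one^\top)$. Therefore
\[
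\alpha+o(1)\ge\E\beta_n(\kappa_nZ)\ge P\big\{Z\ge(\gamma_n/\kappa_n)^{1/2}\big\}\inf_{\mu\ge(\gamma_n\kappa_n)^{1/2}}\beta_n(\mu).
\]
The probability tends to $1/2$. Choose $\mu_n$ to attain the infimum within $1/n$. $\blacksquare$

\medskip
We prove Theorem \ref{thm:rate} first, since Theorem \ref{thm:rootn} uses it.

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:rate}:} (i) The entries of $a$ and of $b$ sum to one, and $B-ab^\top$ has zero row and column sums. Thus $u_k$ and $v_k$ are orthogonal to $\one$, and every linear form squared in (\ref{Vhat}) has mean zero for every $\mu$. Write $\hat V=\hat V_1+\hat V_2$ for the two terms in (\ref{Vhat}), and put $v=\Var(\hat\mu_1)+\Var(\hat\mu_2)$. Since $B$ vanishes at links, $\sum_{i,j}B_{ij}\Cov(X_i,X_j)=0$. Therefore
\[
2\Cov(\hat\mu_1,\hat\mu_2)=-2\sum_k\lambda_k\Cov(u_k^\top X_{(l)},v_k^\top X_{(m)})\le\E\hat V_2,
\]
which gives $\E\hat V_1+\E\hat V_2\ge v$.

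Consider an asymptotically normal null sequence. If $v=0$, the test does not reject, so assume $v>0$. Let $x=\alpha/4$. We claim that
\begin{equation}\label{small}
P\{\hat V\le x^2v/4\}\le1.6x+o(1).
\end{equation}
If $\E\hat V_1\ge v/2$, then $(\hat\mu_1-\hat\mu_2)/\sqrt v$ is within Wasserstein distance $\Delta(P_n)$ of a normal variable with variance at least $1/2$, and (\ref{small}) follows. Otherwise $\E\hat V_2\ge v/2$. Write $\hat V_2/\E\hat V_2=\sum_j\omega_jY_j^2$, where the weights $\omega_j$ are nonnegative and sum to one, and the $Y_j$ are standardized within-cluster linear forms. The event in (\ref{small}) implies $\sum_j\omega_j1\{|Y_j|\le x\}\ge1/2$. By Markov's inequality its probability is at most $2\max_jP\{|Y_j|\le x\}\le1.6x+o(1)$. This proves the claim. The rejection probability is thus at most
\[
0.4\alpha+P\{\hat\mu_1>z_{1-\alpha/2}\sqrt v\}+o(1)\le0.9\alpha+o(1).
\]

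Under any distribution in $\cP_n$, we have $\E\hat\mu_1=\mu$, $\Var(\hat\mu_1)\le\|\Sigma\|\rho_n^2$, and
\[
\E\hat V\le\|\Sigma\|\big(|a|^2+|b|^2+2\|B\|_*+2|a||b|\big)\le2\|\Sigma\|\rho_n^2.
\]
By Markov's inequality, the power tends to one when $\mu_n/(\rho_n\|\Sigma_n\|^{1/2})\to\infty$.

(ii) Choose $\kappa_n$ with $\kappa_n/\gamma_n\to\infty$ and $\kappa_n/\rho_n\to0$, and take $I,I',W$ from Lemma \ref{lem:dual}. Apply Lemma \ref{lem:core} with $U_0=V_0$, $r_0=0$, $p=2$ and tolerance $\epsilon_n$, and let $\bar r_n$ be the resulting bound on $|R|$. Since $\kappa_n^2\|W\|\to0$, we can let $\epsilon_n\to0$ so slowly that $\kappa_n^2\bar r_n\|W\|\le1$ for large $n$. Let $X$ be the vector in Lemma \ref{lem:block} with $c=1$ and $\kappa=\kappa_n$.

Given $\cG$, it has distribution $\cN(0,I_n+\kappa_n^2ee^\top)$, where $e=\one_I+\one_{I'}$. Let $Y=X$ on $\cG$, and let $Y$ be an independent draw from this distribution otherwise. By Lemma \ref{lem:core}(c), for all $a\in\R^n$ and an absolute constant $C$,
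\[
\|a^\top(X-Y)\|_2^2\le C\epsilon_n\big\{|a|^2+\kappa_n^2(a^\top\one_I)^2+\kappa_n^2(a^\top\one_{I'})^2\big\}=C\epsilon_ns_Y^2(a).
\]
By Lemma \ref{lem:mix}(i), the sequence is asymptotically normal. Conditioning on the common shock shows that the total variation distance between the distribution of $Y$ and $\cN(0,I_n+\kappa_n^2\one\one^\top)$ is at most $\kappa_n|\one-e|\le\sqrt{32}\,\kappa_n/\rho_n\to0$. Since $P\{X\neq Y\}\le\epsilon_n$, Lemma \ref{lem:mix}(ii) applies, and $2\alpha<1$. $\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:rootn} and Theorem \ref{thm:moment}(i):} Sufficiency of (\ref{cond}) follows from Theorem \ref{thm:rate}(i).

Suppose that $n\rho_n^2\to\infty$. Fix $p\in[2,3)$ and let $M=\sup_nM_n$. Let $\delta_n\to\infty$ and $\epsilon_n\to0$ so slowly that $\delta_n\le n^{1/4}$ and $K(M,\delta_n,\epsilon_n,p)\le\min(n,n\rho_n^2)$ for large $n$. Take $X$ and $Y$ from Theorem \ref{thm:hidden}. Since $s_Y(a)\ge|a|$, Lemma \ref{lem:mix}(i) shows that the sequence is asymptotically normal. Since also $\|a^\top Y\|_2\ge|a|$, (\ref{coupling}) gives
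\begin{equation}\label{ratio}
\sup_{a\ne0}\left|\frac{\|a^\top X\|_q}{\|a^\top Y\|_q}-1\right|\le\epsilon_n\qquad\text{for }q=2\text{ and }q=p.
\end{equation}
The $p$-th absolute moment of $\cN(0,1)$ is less than $2$, so the distribution of $X$ lies in $\cP_n(p)$ for large $n$. So does every $\cN(\mu\one,I_n)$. Lemma \ref{lem:mix}(ii), with $\kappa_n^2=\delta_n/n$ and $\gamma_n=n^{-1/2}$, gives the power bound $2\alpha$ in both $\cP_n$ and $\cP_n(p)$.

If (\ref{cond}) fails, apply this argument along a subsequence on which $n\rho_n^2\to\infty$, and use i.i.d.\ normal distributions for the other $n$. $\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:moment}(ii):} We may assume $d_n\ge1$. Take subsets $I$ and $I'$ of the two large clusters with a common size $\bar n\ge cn$. For $j\in I'$, let $L_j$ be the set of units in $I$ linked to $j$. Define
\[
\hat\xi=\frac1{\sqrt{\bar n}}\sum_{i\in I}X_i,\qquad\hat\zeta=\frac1{\sqrt{\bar n}}\sum_{j\in I'}X_j,\qquad\hat r=\frac1{\bar n}\sum_{j\in I'}\sum_{i\in L_j}X_iX_j .
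\]
We reject for large values of $T_n=\hat\xi/\{1+(\hat\xi-\hat\zeta)^2+|\hat r|\}^{1/2}$.

Let $v=1+\Var(\hat\xi)+\Var(\hat\zeta)$. Put $x_i=(X_i-\mu)/\sqrt{\bar nv}$ for $i\in I$ and $y_j=(X_j-\mu)/\sqrt{\bar nv}$ for $j\in I'$, and let
\[
\xi=\sum_ix_i,\qquad\zeta=\sum_jy_j,\qquad\xi_j=\sum_{i\in L_j}x_i,\qquad r=\sum_jy_j\xi_j.
\]
Uniformly over $\cP_n(p)$, the variables $\xi$ and $\zeta$ are bounded in $L^p$ by (\ref{pmoment}). Also $\|x_i\|_5$ and $\|y_j\|_5$ are $O(n^{-1/2})$, and $\|\xi_j\|_5=O(d_nn^{-1/2})$.

\emph{Step 1: two identities.} Let $h$ be smooth with $h'$ compactly supported. Since $y_j$ is independent of $\xi-\xi_j$, we have $\sum_j\E[y_jh(\xi-\xi_j)]=0$. A Taylor expansion, as in the method of \citet{St86}, gives
\begin{equation}\label{id1}
\E[\zeta h(\xi)-rh'(\xi)]=O(d_n^2/\sqrt n).
\end{equation}

Fix $\theta\in(1,p-2)$, and define $f$ by $f(0)=f'(0)=0$ and $f''(x)=(1+x^2)^{-\theta/2}$. Then $f'$, $f''$ and $f'''$ are bounded. Let $\xi_{jk}=\sum_{i\in L_j\cup L_k}x_i$. Replacing $\xi_{jk}$ by $\xi_j+\xi_k$ and expanding to second order, we obtain
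\begin{equation}\label{expand}
\sum_{j,k}y_jy_kf(\xi-\xi_{jk})=\zeta^2f(\xi)-2r\zeta f'(\xi)+r^2f''(\xi)+e_n,
\end{equation}
where $|e_n|$ is at most a constant times
\[
\sum_{j,k}\sum_{i\in L_j\cap L_k}|y_jy_kx_i|+|\zeta|\sum_j|y_j|\xi_j^2+\sum_{j,k}|y_jy_k|\,|\xi_j+\xi_k|^3 .
\]
The first sum has at most $\bar nd_n^2$ terms. H\"older's inequality gives $\E|e_n|=O(d_n^3/\sqrt n)=o(1)$.

Now replace $y=(y_j)$ by a copy $\tilde y$ that is independent of $x=(x_i)$, and write $\tilde\zeta,\tilde r$ for the corresponding sums. The expectation of the left side of (\ref{expand}) does not change, because $(y_j,y_k)$ is independent of $\xi-\xi_{jk}$. The bound on $\E|e_n|$ remains valid. The zero-one matrix of links has norm at most $d_n$, so
\[
\E\tilde r^2\le d_n^2\,\|\Var(x)\|\tr(\Var(y))=O(d_n^2\|\Sigma\|/n)=o(1).
\]
Comparing the two versions of (\ref{expand}) yields
\begin{equation}\label{id2}
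\E\big[\zeta^2f(\xi)-2r\zeta f'(\xi)+r^2f''(\xi)\big]=\E[\zeta^2]\,\E[f(\xi)]+o(1).
\end{equation}

\emph{Step 2: tightness of $r$.} We have $|2r\zeta f'(\xi)|\le\frac12r^2f''(\xi)+2\zeta^2f'(\xi)^2/f''(\xi)$. Both $\zeta^2f'(\xi)^2/f''(\xi)$ and $\zeta^2f(\xi)$ are at most $C(1+|\xi|+|\zeta|)^{2+\theta}$, and $2+\theta<p$. Hence they are bounded in $L^q$ for some $q>1$. Then (\ref{id2}) gives
\[
\E[r^2f''(\xi)]=O(1).
\]
Since $\xi$ is tight, so is $r$. By H\"older's inequality, $r\zeta f'(\xi)$ and $rh'(\xi)$ are uniformly integrable.

\emph{Step 3: level.} We show that $T_n$ is tight along any subsequence of null distributions in $\cP_n(p)$ with $\Delta(P_n)\to0$. Under the null hypothesis,
\[
T_n=\xi\big/\{1/v+(\xi-\zeta)^2+|r|\}^{1/2}.
\]
Pass to a further subsequence along which $1/v\to\lambda$, the covariance matrix of $(\xi,\zeta)$ converges, and $(\xi,\zeta,r)\to_d(Z,Z',R)$. By asymptotic normality, $(Z,Z')$ is centered normal with the limiting covariance matrix. In particular, $\lambda+\Var(Z)+\Var(Z')=1$. It suffices to show that $\lambda+(Z-Z')^2+|R|>0$ almost surely. This is clear unless $\lambda=0$ and $Z=Z'\sim\cN(0,\sigma^2)$ with $\sigma^2=1/2$.

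In that case, (\ref{id1}) and Gaussian integration by parts give $\E[(R-\sigma^2)h'(Z)]=0$ for all $h$ as in Step 1. By Fatou's lemma, $\E[R^2f''(Z)]<\infty$, so $Rf''(Z)$ and $RZf'(Z)$ are integrable. Approximating $f''(z)$ and $zf'(z)$ by compactly supported functions, we obtain
\[
\E[Rf''(Z)]=\sigma^2\E f''(Z),\qquad\E[RZf'(Z)]=\sigma^2\E[Zf'(Z)]=\sigma^4\E f''(Z).
\]
Also $\E[Z^2f(Z)]=\sigma^2\E f(Z)+\sigma^4\E f''(Z)$. Passing to the limit in (\ref{id2}), with Fatou's lemma for the term in $r^2$, gives $\E[R^2f''(Z)]\le\sigma^4\E f''(Z)$. Hence $\E[(R-\sigma^2)^2f''(Z)]\le0$, and $R=1/2$ almost surely. This proves tightness.

It follows that the test $1\{T_n>c_\alpha\}$ has level $\alpha$ for some finite $c_\alpha$. Otherwise we could choose increasing sample sizes $n(k)$ and null distributions in $\cP_{n(k)}(p)$ with $\Delta\le1/k$ and $P\{T_{n(k)}>k\}>\alpha$, contradicting tightness.

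\emph{Step 4: power.} Since $v\le(C_0+2)\|\Sigma\|$, the alternatives in Definition \ref{def:disc} satisfy $\omega_n:=\mu_n(\bar n/v)^{1/2}\to\infty$. We have $\hat\xi/\sqrt v=\omega_n+\xi$ and $(\hat\xi-\hat\zeta)/\sqrt v=\xi-\zeta$. Moreover,
\[
\frac{\hat r}v=\sum_j\sum_{i\in L_j}\Big(x_i+\frac{\omega_n}{\bar n}\Big)\Big(y_j+\frac{\omega_n}{\bar n}\Big)=r+O_P\Big(\frac{\omega_nd_n}{\sqrt n}\Big)+O\Big(\frac{\omega_n^2d_n}{n}\Big).
\]
Steps 1 and 2 hold for every $\mu$, so $r=O_P(1)$. Hence $\hat r/v=o_P(\omega_n^2)$, and $T_n\to\infty$ in probability. $\blacksquare$

\subsection{Estimation of the Long Run Variance}\mbox{}

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:var}:} Fix $M\ge2$, let $K=K(M+1,1,1/M,p)$, and let $d\ge3$ be an integer with $\sqrt d\ge K$. Form $M$ clusters of size $\lfloor n/M\rfloor$, and join each pair of them as in Lemma \ref{lem:rho}(ii). For these pairs, $n\rho_{lm}^2\ge M\sqrt d/2\ge K$. Put any remaining units, fewer than $M$ in number, in one further cluster without links. For pairs involving that cluster, $n\rho_{lm}^2\ge n/M$. Hence, for all large $n$, Theorem \ref{thm:hidden} applies with $\delta=1$ and $\epsilon=1/M$, and each unit has at most $Md\le\min(d_n,\sqrt n)$ links.

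Let $M$ tend to infinity with $n$ so slowly that these statements continue to hold. Then the clusters are negligible and the maximum degree is $o(n)$. Let $P_n$ be the distribution of $X$. By Lemma \ref{lem:mix}(i) and (\ref{ratio}), the sequence $P_n$ has the stated properties, and $\sigma_{LR}^2\to2$ along it.

The likelihood ratio of $\cN(0,I_n+\one\one^\top/n)$ with respect to $\cN(0,I_n)$ is $2^{-1/2}\exp\{(\one^\top x)^2/(4n)\}$. Its distribution under $\cN(0,I_n)$ does not depend on $n$, so it is uniformly integrable. As in \citet{KS23}, this gives contiguity: an estimator that converges in probability to $1$ under $\cN(0,I_n)$ also does so when evaluated at $Y$. Since $P\{X\ne Y\}\to0$, it converges to $1$ along $P_n$ as well, and is inconsistent there. $\blacksquare$

\end{document}
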